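\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title[Kantorovich duality by least squares]{Kantorovich duality with linear constraints by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zaev's duality theorem for multi-marginal transport plans that annihilate a prescribed space of continuous functions. A quadratic polynomial is minimized over a convex subset of a Euclidean space, and Prokhorov's theorem is applied to one sequence of finitely supported measures. The proof does not use the classical Kantorovich duality, a minimax theorem, the Hahn--Banach theorem, or a representation of functionals by measures. The same argument produces an optimal plan and covers lower semicontinuous costs.
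\end{abstract}

\maketitle

\section*{Introduction}

Let $\mu_1,\dots,\mu_n$ be probability measures on Polish spaces $X_1,\dots,X_n$, and let $W$ be a vector space of functions on their product. Write $\Pi_W$ for the set of probability measures that have marginals $\mu_k$ and integrate every function of $W$ to zero. Zaev \cite[Theorem 2.1]{Zaev} proved that
$$
\inf_{\pi\in\Pi_W}\int c\,d\pi=\sup\left\{\sum_{k=1}^n\int f_k\,d\mu_k:\ \sum_{k=1}^n f_k(x_k)+\omega(x)\le c(x),\ \omega\in W\right\}.
$$
The potentials $f_k$ are continuous and integrable. The cost $c$ and the elements of $W$ are continuous, and each is bounded in absolute value by a sum of such potentials. The formula contains the classical, martingale and invariant transport dualities. Our purpose is to prove it in this generality by more elementary means.

In \textbf{section 1} we fix the notation and state the three textbook facts about weak convergence that we need. The whole proof is in \textbf{section 2}. We add to the cost the squared errors in finitely many constraints, and minimize over finitely supported probability measures with arbitrary marginals. The first-order condition shows that this infimum is at most the dual value. As we add constraints and increase their weights, a subsequence of almost minimizers converges to an admissible plan, whose cost is again at most the dual value.

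The proof in \cite{Zaev} has more stages. It treats $W=\{0\}$ by the Hahn--Banach theorem, the Riesz theorem on the Stone--\v{C}ech compactification and a density argument. It then brings in $W$ through a second density argument, Prokhorov's theorem and a minimax theorem. For two marginals and $W=\{0\}$ there are short proofs, valid in completely regular spaces, by Edwards \cite{Edwards} and by Savar\'e and Sodini \cite{SS}. They rest on the Hahn--Banach and Fenchel--Moreau theorems respectively, and would replace only the first stage. Ekren and Soner \cite{ES} handle general constraints by separation in a Banach lattice, where the primal variables are functionals and not a priori measures. The most direct earlier method known to us is that of Bartl, Cheridito, Kupper and Tangpi \cite{CKT}, \cite{BCKT}. There one obtains a linear functional from the Hahn--Banach theorem, checks its continuity from above by tightness and Dini's lemma, represents it by the Daniell--Stone theorem, and argues further to reach unbounded functions. In the proof below the approximating objects are probability measures from the start. Nothing has to be extended or represented, and unbounded functions require no tail estimate.

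The ingredients have precedents. The idea of reading dual variables off a quadratic penalty is taken from Korman, McCann and Seis \cite{KMS}. They penalize the $L^2$ error in the marginals of densities under a compactly supported capacity bound, and reach the classical duality in the companion paper \cite{KMS2}. Relaxation to finitely many moments and finitely supported measures is studied in \cite{ACEL} and \cite{DNP}; the latter derives a duality for the relaxed problem from the Fenchel--Rockafellar theorem. The view of the transport cost as a relaxation of the cost of Dirac masses underlies \cite{SS}. Our contribution is to combine the penalty with the finite-moment relaxation. The penalized problem is then finite-dimensional, it needs no capacity bound or qualification condition, and it treats the marginals and $W$ in a single step.

For completeness, \textbf{section 3} recalls how the duality yields the monotonicity of optimal plans, and \textbf{section 4} records the two main examples. Both follow \cite{Zaev}.

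\section{Setting of the problem}

Let $X=X_1\times\dots\times X_n$ be a product of Polish spaces. For a Polish space $Y$, let $\PP(Y)$ be the set of its Borel probability measures with the weak topology. Fix $\mu_k\in\PP(X_k)$, and let $\Pi(\mu)\subset\PP(X)$ consist of the measures with marginals $\mu_1,\dots,\mu_n$.

Let $F$ be the vector space of functions
$$
f(x)=\sum_{k=1}^n f_k(x_k),\qquad f_k\in C(X_k)\cap L^1(\mu_k),
$$
and put $\mu(f)=\sum_k\int f_k\,d\mu_k$. This number equals $\int f\,d\pi$ for every $\pi\in\Pi(\mu)$, in particular for the product measure, so it depends only on $f$. As in \cite{Zaev}, set
$$
C_L(\mu)=\{h\in C(X):\ |h|\le f\text{ for some }f\in F\}.
$$
Each such $h$ is integrable for each $\pi\in\Pi(\mu)$.

\begin{problem}\label{problem}
For $c\in C_L(\mu)$ and a vector subspace $W\subset C_L(\mu)$, minimize $\int c\,d\pi$ over
$$
\Pi_W=\left\{\pi\in\Pi(\mu):\ \int\omega\,d\pi=0\text{ for all }\omega\in W\right\}.
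$$
\end{problem}

The space $W$ need not be closed or separable. The set $\Pi_W$ may be empty, and we put $\inf\varnothing=+\infty$.

We use the following facts about a Polish space $Y$.
\begin{itemize}
\item[(A)] The space $\PP(Y)$ is separable and metrizable. There is a countable set $G(Y)\subset C_b(Y)$ such that, for $\nu_m,\nu\in\PP(Y)$, convergence $\int g\,d\nu_m\to\int g\,d\nu$ for all $g\in G(Y)$ implies $\nu_m\to\nu$.
\item[(B)] (Prokhorov) A set $M\subset\PP(Y)$ is relatively compact if and only if it is tight, that is, for each $\varepsilon>0$ some compact $K\subset Y$ satisfies $\nu(Y\setminus K)\le\varepsilon$ for all $\nu\in M$.
\item[(C)] If $h:Y\to(-\infty,+\infty]$ is lower semicontinuous and bounded below, then $\nu\mapsto\int h\,d\nu$ is lower semicontinuous on $\PP(Y)$.
\end{itemize}
For (A) and (B) see \cite[Chapter II, \S6]{Par}. Fact (C) holds because $h$ is an increasing limit of bounded continuous functions.

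\section{Kantorovich duality}

Denote the value of the dual problem by
$$
D=\sup\{\mu(f):\ f\in F,\ \omega\in W,\ f+\omega\le c\text{ on }X\}.
$$

\begin{theorem}[Zaev]\label{duality}
For every $c\in C_L(\mu)$ and every vector subspace $W\subset C_L(\mu)$,
\begin{equation}\label{eq:duality}
\inf_{\pi\in\Pi_W}\int c\,d\pi=D.
\end{equation}
If $\Pi_W$ is nonempty, the infimum is attained.
\end{theorem}

We collect all the constraints, including the marginal ones, in the vector space
$$
V=\{f-\mu(f)+\omega:\ f\in F,\ \omega\in W\}.
$$
For $v\in V$ and $a\in\R$,
\begin{equation}\label{eq:bound}
c+v\ge a\ \text{ on }X\quad\Longrightarrow\quad a\le D.
\end{equation}
Indeed, if $v=f-\mu(f)+\omega$, then the pair $(a+\mu(f)-f,\,-\omega)$ is admissible in the definition of $D$ and has value $a$.

The proof uses two lemmas. The first deals with finitely many constraints. It is a variant of the nearest-point argument of Euclidean convexity, with the penalty of \cite{KMS}. Let $\PP_0$ be the set of finitely supported probability measures on $X$.

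\begin{lemma}\label{squares}
If $c\ge0$, then for all $v_1,\dots,v_m\in V$
$$
\inf_{\sigma\in\PP_0}\left\{\int c\,d\sigma+\sum_{j=1}^m\Bigl(\int v_j\,d\sigma\Bigr)^2\right\}\le D.
$$
\end{lemma}

\begin{proof}
Write $\mathbf v=(v_1,\dots,v_m)$. The points $(\int c\,d\sigma,\int\mathbf v\,d\sigma)$ with $\sigma\in\PP_0$ form a convex subset of $[0,\infty)\times\R^m$. Let $S$ be its closure. The function $q(t,y)=t+|y|^2$ has compact sublevel sets in $S$, so it attains its minimum over $S$ at some point $(t_0,y_0)$. This minimum is the infimum in the statement.

For each $x\in X$, the segment from $(t_0,y_0)$ to $(c(x),\mathbf v(x))$ lies in $S$. The derivative of $q$ along it at $(t_0,y_0)$ is therefore nonnegative:
\begin{equation}\label{eq:first}
c(x)-t_0+2\langle y_0,\mathbf v(x)-y_0\rangle\ge0.
\end{equation}
Since $2\langle y_0,\mathbf v\rangle\in V$, implication \eqref{eq:bound} gives $D\ge t_0+2|y_0|^2\ge q(t_0,y_0)$.
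\end{proof}

The second lemma says that countably many constraints suffice for passing to the limit. Unbounded constraints are handled by the usual device of adding an integrable majorant; compare \cite[Lemma 4.3]{Villani}.

\begin{lemma}\label{limit}
There are $v_1,v_2,\ldots\in V$ with the following property. If $\sigma_m\in\PP_0$ and $\lim_m\int v_j\,d\sigma_m=0$ for each $j$, then a subsequence of $(\sigma_m)$ converges to an element of $\Pi_W$.
\end{lemma}

\begin{proof}
For each $v\in V$ that is bounded below, the set
$$
U_v=\left\{\pi\in\PP(X):\ \int v\,d\pi>0\right\}
$$
is open by (C). Every $\pi\notin\Pi_W$ lies in one of these sets. If the $k$-th marginal of $\pi$ is not $\mu_k$, take
\begin{equation}\label{eq:test}
v(x)=g(x_k)-\int g\,d\mu_k
\end{equation}
with a suitable $g\in C_b(X_k)$. If $\pi\in\Pi(\mu)$, choose $\omega\in W$ with $\int\omega\,d\pi>0$ and $f\in F$ with $|\omega|\le f$, and take $v=f-\mu(f)+\omega\ge-\mu(f)$.

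By (A) the space $\PP(X)$ has a countable base, so countably many of the sets $U_v$ already cover $\PP(X)\setminus\Pi_W$. Let $(v_j)$ list the corresponding functions $v$, together with the functions \eqref{eq:test} for $g\in G(X_k)$ and $1\le k\le n$. Each $v_j$ is bounded below.

Now let $(\sigma_m)$ be as in the statement. By (A), the $k$-th marginals of $\sigma_m$ converge to $\mu_k$, so they are tight by (B). Taking products of compact sets, we see that $(\sigma_m)$ is tight. Hence a subsequence converges to some $\pi\in\PP(X)$. By (C), $\int v_j\,d\pi\le0$ for every $j$. Thus $\pi$ lies in none of the sets $U_{v_j}$, and so $\pi\in\Pi_W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{duality}]
Adding $f\in F$ to $c$ adds $\mu(f)$ to $D$ and to the cost of every plan. We may therefore assume that $c\ge0$, and then $D\ge0$. Integrating $f+\omega\le c$ shows that $D\le\int c\,d\pi<\infty$ for every $\pi\in\Pi_W$. It remains to find, when $D<\infty$, a plan $\pi\in\Pi_W$ with $\int c\,d\pi\le D$.

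Take $(v_j)$ from Lemma \ref{limit}. For each $m\ge1$, Lemma \ref{squares} applied to $mv_1,\dots,mv_m$ gives $\sigma_m\in\PP_0$ with
$$
\int c\,d\sigma_m+m^2\sum_{j=1}^m\Bigl(\int v_j\,d\sigma_m\Bigr)^2\le D+\frac1m.
$$
All terms on the left are nonnegative, so $|\int v_j\,d\sigma_m|\le\sqrt{D+1}/m$ for $m\ge j$. By Lemma \ref{limit}, a subsequence of $(\sigma_m)$ converges to some $\pi\in\Pi_W$. Since $\int c\,d\sigma_m\le D+1/m$, fact (C) gives $\int c\,d\pi\le D$.
\end{proof}

\begin{remark}\label{bounded}
The proof works unchanged if $F$ is replaced, in the definitions of $D$ and $V$, by a subspace that contains every $C_b(X_k)$ and contains majorants of $|c|$ and of each $|\omega|$, $\omega\in W$. In particular, for $c\in C_b(X)$ and $W\subset C_b(X)$ the potentials may be taken bounded. This is \cite[Theorem 2.5]{Zaev}.
\end{remark}

\begin{remark}\label{lsc}
Equality \eqref{eq:duality} also holds for every lower semicontinuous $c:X\to(-\infty,+\infty]$ that has a minorant in $F$, and the infimum is attained when it is finite. Again we may assume $c\ge0$ and $D<\infty$, so the set $\{c<\infty\}$ is nonempty. In the proof of Lemma \ref{squares}, use only measures supported in this set. Inequality \eqref{eq:first} is trivial at all other points, and the rest of the construction of $\pi$ is the same.
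\end{remark}

\section{Geometry of optimal plans}

The definition, statement and argument in this section are those of \cite[Section 3]{Zaev}.

\begin{definition}
A set $\Gamma\subset X$ is \emph{$(c,W)$-monotone} if $\int c\,d\beta\le\int c\,d\alpha$ whenever $\beta\in\PP_0$ is supported in $\Gamma$, the measure $\alpha\in\PP(X)$ has the same marginals as $\beta$, and $\int\omega\,d\alpha=\int\omega\,d\beta$ for all $\omega\in W$.
\end{definition}

Such an $\alpha$ is finitely supported, so all these integrals exist.

\begin{corollary}
Every solution $\pi$ of Problem \ref{problem} is concentrated on a $(c,W)$-monotone Borel set.
\end{corollary}

\begin{proof}
By Theorem \ref{duality} there are $f^{(j)}\in F$ and $\omega_j\in W$ such that $r_j=c-f^{(j)}-\omega_j\ge0$ and $\int r_j\,d\pi\le2^{-j}$. The Borel set $\Gamma=\{x:\sum_j r_j(x)<\infty\}$ then has full $\pi$-measure. For $\alpha$ and $\beta$ as in the definition,
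\[
\int c\,d\beta-\int c\,d\alpha=\int r_j\,d\beta-\int r_j\,d\alpha\le\int r_j\,d\beta\longrightarrow0.\qedhere
\]
\end{proof}

\section{Martingale and invariant problems}

\begin{example}
Let $X_k=\R$, and suppose that each $\mu_k$ has a finite first moment. Let $W$ consist of the functions
$$
\sum_{k=1}^{n-1}\rho_k(x_1,\dots,x_k)(x_{k+1}-x_k),\qquad\rho_k\in C_b(\R^k).
$$
Each is dominated by a multiple of $\sum_k|x_k|$, so $W\subset C_L(\mu)$. The set $\Pi_W$ consists of the laws of martingales with marginals $\mu_k$. Theorem \ref{duality} becomes the martingale transport duality of Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP}, in the form given in \cite[Section 4]{Zaev}. Remark \ref{lsc} covers lower semicontinuous costs bounded below by $-C(1+\sum_k|x_k|)$.
\end{example}

\begin{example}
Let a group $H$ act by homeomorphisms on each $X_k$, preserving $\mu_k$, and diagonally on $X$. Let $W$ be spanned by the functions $h\circ\tau-h$ with $h\in C_b(X)$ and $\tau\in H$. Then $\Pi_W$ is the set of invariant plans, and it contains $\mu_1\otimes\dots\otimes\mu_n$. Theorem \ref{duality} gives duality and an optimal invariant plan, as in \cite[Section 5]{Zaev}. If $c$ is bounded, Remark \ref{bounded} shows that bounded potentials suffice.
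\end{example}

\end{document}
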